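\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{obs}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\begin{center}
{\large\bfseries When Does Patience Aggregate Information?\\
Observational Learning with Two Players and with More}

\bigskip
{\footnotesize Claude. Autonomous unpublished manuscript}
\end{center}

\bigskip
\noindent\textbf{Abstract}. Forward-looking players receive one continuous signal each and then repeatedly observe one another's binary actions. We ask whether they end up with the action that pooling their signals would recommend. Two players do so in a threshold equilibrium only if they play myopically and their signals satisfy an exact balance condition, however patient they are. Balance means equal precisions in the normal model and mirror-image signals in the two-state model. Three or more players need no such symmetry. Suppose that the right action is the sign of the sum of the signals, and that the signals have arbitrary positive continuous densities on a common bounded interval centered at zero. Then sufficiently patient players with a public randomization device have a perfect Bayesian equilibrium in threshold strategies that finds the right action in finite time. If instead the signals range over the whole line, no threshold equilibrium of three or more players does so.

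\section{Introduction}

People who watch each other act, again and again, tend to end up doing the same thing. Whether it is the right thing is another matter. Gale and Kariv (2003) asked whether the common long-run action is the one that would be taken if all private signals were public. For myopic players with coarse actions there is little reason to expect this: once they agree, they stop revealing anything. A forward-looking player, however, may take a worse action today to draw out what the others know. Can this motive carry a small group all the way to the complete-information decision?

Migrow (2022) studies two forward-looking players and finds a sharp contrast. With symmetric signals, myopic play is an equilibrium and it aggregates all information. With asymmetric signals, myopic play is not an equilibrium, precisely because some types want to learn more. This leaves open whether the experimentation that replaces myopic play restores aggregation, and what happens in larger groups. We show that the answer turns on the number of players.

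In our model each of $n$ players observes one real-valued signal. At every date they choose simultaneously between $-1$ and $+1$, and each earns her action times an unknown state. Actions are public and payoffs are unobserved. Signals are measured so that the complete-information action is the sign of their sum. The normal model and the two-state model with conditionally independent signals both have this form.

Our first result is that patience does not help two players who use thresholds. At any discount factors, a threshold equilibrium aggregates information only if it is myopic and the players' myopic cutoffs exactly offset each other after every history of disagreement. In the normal model this requires equal precisions. In the two-state model it requires one signal distribution to be the mirror image of the other. The same conclusion holds for all Nash equilibria if one player's discount factor is at most $(\sqrt5-1)/2$. If some signals are too strong for the other player's signal ever to overturn, no Nash equilibrium aggregates information at any discount factors.

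Our second and main result is that three or more patient players can do without symmetry. Let the signals share a bounded range centered at zero, with positive continuous densities that may be skewed and may differ across players. With public randomization, there is then a perfect Bayesian equilibrium in threshold strategies in which everyone settles on the complete-information action after finitely many periods. Aggregation is exact at fixed discount factors, although types are continuous, actions are binary and cheap talk is unavailable. Myopic players can fail in this setting even when their signals are identically and symmetrically distributed. Some restriction on ranges is needed: our third result is that when signals range over the whole line, no threshold equilibrium of three or more players aggregates information.

The reasoning is as follows. Suppose that some types of one player are already sure of the right action, while neighboring types are not. The almost sure types imitate the sure ones, and we show that some mistakes then survive forever. We call this a \emph{trap}. To avoid traps, two players must use cutoffs that sum to zero. But then a cutoff type learns all she needs from her opponent's current action. The future cannot reward or punish her, so her cutoff is myopic. One number must therefore solve two indifference equations, at every date.

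With three players, cutoffs that avoid traps still leave the cutoff type uncertain, since the other two signals may point in opposite directions. Her continuation payoff now depends on how soon she learns more. In our equilibrium the players reveal their signals one binary digit at a time, and they pause between digits. Each pause depends on what has been revealed, and the delays play the part of transfers. The difficulty is that a pause affects incentives at all earlier digits. We must solve infinitely many indifference conditions with delays that stay bounded.

\medskip
\noindent\textbf{Related Literature}. The closest paper is Migrow (2022), from which we take the game, the aggregation criterion and the idea of inertial off-path beliefs. That paper shows that under symmetry myopic play is the only threshold equilibrium that aggregates information, and it observes that a cutoff type who is about to learn everything acts myopically. Theorem \ref{th:two} drops symmetry and identifies the signal structures for which a threshold equilibrium can aggregate. Its sufficiency part is Migrow's argument.

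Following Aumann (1976) and Geanakoplos and Polemarchakis (1982), agreement has been established for myopic players by Gale and Kariv (2003) and for forward-looking players by Rosenberg, Solan and Vieille (2009). Known routes from agreement to aggregation use rich actions or the exchange of beliefs (Mossel, Sly and Tamuz, 2011; Ostrovsky, 2012; Arieli and Mueller-Frank, 2017), or a large population (Mossel, Sly and Tamuz, 2015; Mossel et al., 2020). We know of no earlier equilibrium in which a fixed group of three or more players with overlapping continuous signals reaches exact aggregation through binary actions. Huang, Strack and Tamuz (2024), Liu (2026) and Rospuskova (2026) study the speed of learning when fresh signals keep arriving. The fact that an almost sure player acts myopically, which we use throughout, is familiar from this literature.

Rosenberg, Solan and Vieille (2013) show that two patient players can trade information through costly actions. They assume finitely many signals and independent payoff states, and they characterize payoffs as discounting vanishes. The number $(\sqrt5-1)/2$ arises in their construction too. Finally, exchanging binary digits to find the sign of a sum is a known communication protocol (see Vaishampayan, 2019). Our contribution is to make it an equilibrium when each digit is a payoff-relevant action.

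\section{Model}

There are $n\ge2$ players and dates $t=0,1,\dots$. The state $x$ is real and has a finite mean. Player $i$ privately observes a signal, or type, $s_i\in\R$. Write $S=\sum_i s_i$.

\noindent\textit{Payoffs}: At each date the players simultaneously choose publicly observed actions $z_i(t)\in\{-1,+1\}$. Player $i$ maximizes the expectation of $(1-\delta_i)\sum_t\delta_i^tz_i(t)x$, where $\delta_i\in[0,1)$. Payoffs are not observed during play. Before each date the players see an independent uniform public signal, which they are free to ignore.

\noindent\textit{Signals and information}: The signal profile has distribution $p(s)\prod_i\nu_i(ds_i)$, where $p$ is positive and continuous. Put $w(s)=p(s)\E[x\mid s]$. We assume:

\smallskip
[A.1] Each $\nu_i$ is a finite atomless measure whose support is an interval $I_i$. The sum $S$ takes both signs with positive probability.

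[A.2] The function $w$ extends to a $C^1$ function on $\R^n$ that has the sign of $S$ and strictly positive partial derivatives. For each $i$ and compact $K\subset\R$, the function $\max_{s_i\in K}(|w|+\partial_iw)$ is integrable with respect to $\prod_{j\ne i}\nu_j$.
\smallskip

The Appendix checks these assumptions for two examples. In the \emph{normal model}, $x$ is normal with mean zero, player $i$ observes $x$ plus independent mean-zero normal noise of precision $\rho_i$, and $s_i$ is $\rho_i$ times her observation. In the \emph{two-state model}, $x=\pm1$ with equal probabilities, observations are conditionally independent, and $s_i$ is half the log-likelihood ratio. Its distribution is assumed atomless with interval support.

\noindent\textit{Strategies and equilibrium}: A strategy assigns a mixed action to each type and public history. It is a \emph{threshold strategy} if at each on-path history the types above some cutoff, possibly infinite, play $+1$ and those below play $-1$. Play is \emph{myopic} if it maximizes the current expected payoff. Our negative results concern Nash equilibria, which we simply call equilibria. The equilibria that we construct are perfect Bayesian.

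\begin{definition}
A strategy profile aggregates information if, with probability one, every player takes the action $\sgn S$ from some date on.
\end{definition}

\section{Beliefs and Incentives}

Statements about histories are understood to hold for almost every realization of the public signals.

\subsection{Beliefs} For a history $h$, let $\nu_i^h$ be $\nu_i$ weighted by the probability that each type of $i$ takes her actions in $h$. The history is on path if all these measures are nonzero. Play at $h$ splits $\nu_i^h$ into two measures, which we call $i$'s \emph{plus group} and \emph{minus group}. Under threshold strategies $\nu_i^h$ is the restriction of $\nu_i$ to an interval.

\subsection{Plans and Losses} Fix the others' strategies. A continuation plan of player $i$ at $h$ determines her expected average discounted action $q(y)\in[-1,1]$ when the others' types are $y$. Up to a positive factor, type $s$ earns $\int w(s,y)q(y)\,\nu^h_{-i}(dy)$, where $\nu_{-i}^h=\prod_{j\neq i}\nu_j^h$. Equivalently, she minimizes the discounted sum of her \emph{losses}, where each action other than $\sgn S$ loses $|w|$. Let $w^+$ and $w^-$ be the positive and negative parts of $w$, and put
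\[
P(s)=\int w^+(s,y)\,\nu^h_{-i}(dy),\qquad N(s)=\int w^-(s,y)\,\nu^h_{-i}(dy).
\]
Today, playing $-1$ loses $P(s)$ and playing $+1$ loses $N(s)$. Both functions are continuous; $P$ is nondecreasing and $N$ is nonincreasing. An action is \emph{optimal} if it begins an optimal plan.

\begin{obs}\label{obs:opt}
At an on-path history of an equilibrium:

(i) An action is optimal for every type in the support of the group that takes it.

(ii) If $-1$ is optimal for type $s$ of player $i$, then $(1-\delta_i)P(s)\le N(s)$. If $+1$ is optimal, then $(1-\delta_i)N(s)\le P(s)$.
\end{obs}

\begin{proof}
The action is optimal for almost every type in the group, or else $i$ could raise her payoff. By [A.2] the value of each action is continuous in the type, which gives (i). For (ii), playing $+1$ forever loses $N(s)/(1-\delta_i)$, while a plan that begins with $-1$ loses at least $P(s)$. The other inequality is symmetric.
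\end{proof}

In particular, if $P(s)=0<N(s)$, then all types below $s$ and all types slightly above $s$ play $-1$.

\section{Some Obstacles to Aggregation}

\begin{definition}
An on-path history $h$ is a trap for player $i$ if $u=\sum_{j\ne i}\sup\supp\nu_j^h$ is finite, and $\nu_i^h$ gives positive mass to $(-\infty,-u)$ and to $(-u,-u+\epsilon)$ for every $\epsilon>0$. The same term applies when all signs are reversed.
\end{definition}

In a trap, the types of $i$ below $-u$ know that $S<0$, and those just above $-u$ are almost sure of it. With two players, whom we call $a$ and $b$, this defeats every equilibrium, including mixed and non-monotonic ones.

\begin{proposition}\label{prop:trap2}
Let $n=2$. An equilibrium that reaches a trap with positive probability does not aggregate information.
\end{proposition}

\begin{proof}
Let the trap be for $b$, so that $u$ is the highest type of $a$. Count dates from the trap, and write $\delta=\delta_a$.

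\textbf{Step 1.} \emph{A path that stays in the trap.} By Observation \ref{obs:opt}, all types of $b$ below some $-u+\epsilon$ play $-1$, where $\epsilon>0$ depends only on $a$'s current measure. Let $b$ play $-1$, and let $a$ take an action that keeps $u$ in her support, choosing $-1$ if both do. The new history is again a trap. Repeating this gives actions $z_t$ for $a$, and measures $\alpha_t$ for $a$ and $\beta_t$ for $b$, all depending on the public signals. The $\beta_t$ decrease to a limit $\beta$ that equals $\beta_0$ on $(-\infty,-u)$. We show that for almost every realization of the public signals, a positive mass of type pairs follows this path forever while one player keeps making a mistake.

Along the path, $N(s)$ is bounded away from zero for $a$'s types $s\le u$, and $P(s)\le\int w^+(s,y)\,\beta_0(dy)$, which vanishes as $s\to-\infty$. So there is $\underline s<u$ such that $+1$ is never optimal for types below $\underline s$. Let $V_t(s)$ be the optimal payoff of type $s$ at date $t$, and define
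\[
M_t(s)=\int w(s,y)\,\beta_t(dy),\qquad M(s)=\int w(s,y)\,\beta(dy).
\]
Let $\bar w(y)$ be the maximum of $|w|+\partial_aw$, and $\underline w(y)>0$ the minimum of $\partial_aw$, over $a$'s types in $[\underline s,u]$. On that interval $V_t$ and $M_t$ have Lipschitz constant $\Lambda=\int\bar w\,d\beta_0$.

Write $\E_t$ for expectation given the public signals through date $t$. We use Hunt's lemma: if uniformly bounded functions $X_t$ of the public signals converge almost surely, then $\E_tX_t$ converges almost surely to the same limit. For instance,
$\epsilon_t:=\E_t\int\bar w\,d(\beta_t-\beta)\to0$.

\textbf{Step 2.} \emph{Let $k_t\in\supp\alpha_{t+1}\cap[\underline s,u]$ be nondecreasing and known at date $t$, with limit $k$. Then}
\begin{equation}\label{eq:noinfo}
V_t(k)\to|M(k)|\quad\text{and}\quad z_tM(k)\to|M(k)|.
\end{equation}
Indeed, $z_t$ is optimal for $k_t$, so
\[
V_t(k_t)\le(1-\delta)z_tM_t(k_t)+\delta\,\E_tV_{t+1}(k_t)+\int\bar w\,d(\beta_t-\beta_{t+1}).
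\]
Iterating and using the Lipschitz bounds gives
\[
V_t(k_t)\le(1-\delta)z_tM_t(k_t)+\delta|M_t(k_t)|+2\epsilon_t+2\Lambda\,\E_t(k-k_t).
\]
The last two terms vanish, and a constant action secures $V_t\ge|M_t|$. This proves (\ref{eq:noinfo}). We may take $k_t=u$. From the first date with $z_t=+1$ we may also take $k_t=\min\supp\alpha_{t+1}$.

\textbf{Step 3.} \emph{Realizations with $z_t=-1$ eventually.} Type $u$ has an optimal plan $q_t$ at date $t$ that follows the path as long as $b$ plays $-1$. By Hunt's lemma, at almost all of these realizations,
\[
\int\bar w\,(1+q_t)\,d\beta_t\le2\epsilon_t+2\Lambda\,\E_t\mathbf 1\{z_{t'}=+1\text{ for some }t'\ge t\}\to0 .
\]
Suppose a type $s\in[\underline s,u)$ has an optimal plan $q$ that begins with $+1$, so that $1+q\ge2(1-\delta)$. Neither $s$ nor $u$ prefers the other's plan. Hence
\[
0\le\int\frac{w(u,y)-w(s,y)}{u-s}\,(q_t-q)\,d\beta_t
\le\int\bar w\,(1+q_t)\,d\beta_t-2(1-\delta)\int\underline w\,d\beta .
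\]
The right side does not depend on $s$ and is negative for large $t$. So $\alpha_t$ is eventually constant, and so is the $\epsilon$ of Step 1. Types of $a$ near $u$ and types of $b$ slightly above $-u$ then play $-1$ forever. A positive mass of these pairs has $S>0$.

\textbf{Step 4.} \emph{Realizations with $z_t=+1$ infinitely often.} Let $k=\lim\min\supp\alpha_t$. If $k=u$, every type of $b$ above $-u$ eventually knows that $S>0$ and leaves the path. Then $M(u)<0$, which contradicts (\ref{eq:noinfo}). So $k<u$. By (\ref{eq:noinfo}) we have $M(k)\ge0$, hence $M(u)>0$, hence $z_t=+1$ eventually.

Suppose a type $s\ge(k+u)/2$ has an optimal plan $q$ that begins with $-1$, so that $q\le2\delta-1$. Type $k$ can copy it. Since $V_t(s)\ge M_t(s)$,
\[
V_t(k)\ge M_t(k)+2(1-\delta)\big[M_t(s)-M_t(k)\big].
\]
The bracket is at least $M((k+u)/2)-M(k)>0$, which contradicts (\ref{eq:noinfo}) for large $t$. So a positive mass of $a$'s types plays $+1$ forever against the types of $b$ below $-u$. These pairs have $S<0$.
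\end{proof}

For threshold strategies the same holds with any number of players.

\begin{proposition}\label{prop:trapn}
A threshold equilibrium that reaches a trap with positive probability does not aggregate information.
\end{proposition}

\begin{proof}
Let the trap be for $i$. Write $l_j<u_j$ for the ends of the intervals there, so $u=\sum_{j\ne i}u_j$ and $l_i<-u<u_i$. Choose $\epsilon\in(0,u_i+u)$ such that for all $j$,
\begin{equation}\label{eq:eps}
\int_{-u}^{-u+\epsilon}w^+(s,u_{-i})\,\nu_i(ds)<(1-\delta_j)\int_{l_i}^{-u}w^-(s,u_{-i})\,\nu_i(ds).
\end{equation}
Consider continuations in which $i$ keeps playing $-1$. Her types below $-u$ always do so. Let $u_i'$ and $u'$ be the current values of $u_i$ and $u$.

Suppose that $-u'<u_i'\le-u+\epsilon$ at some such on-path history. Since $w$ is increasing, (\ref{eq:eps}) gives $P<(1-\delta_j)N$ for every remaining type of every $j\ne i$. So the others all play $-1$ for as long as $i$ does, and their intervals no longer change. The types of $i$ slightly above $-u'$ therefore play $-1$ forever. This is a mistake when the others' types are near their upper ends.

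Suppose instead that there is no such history. Follow the play of types $s_{-i}$ whose sum exceeds $u-\epsilon/2$, so that $u'>u-\epsilon/2$ throughout. Then $u_i'$ never falls to $-u+\epsilon$ or below. At the first date at which it did, types slightly above $-u'$ would still play $-1$, and letting the others take the actions of their highest types would produce the excluded history. So the types of $i$ in $(-u+\epsilon/2,-u+\epsilon)$ play $-1$ forever although $S>0$.
\end{proof}

\section{Two Players}

Call a history a \emph{mirror history} if, for some interval $J$, its measures are $\nu_a$ restricted to $J$ and $\nu_b$ restricted to $-J$. Say that $J$ is \emph{balanced} if the two myopic cutoffs at such a history sum to zero. That is, a single point $m$, necessarily interior to $J$, solves both
\begin{equation}\label{eq:bal}
\int_{-J}w(m,y)\,\nu_b(dy)=0\qquad\text{and}\qquad\int_Jw(y,-m)\,\nu_a(dy)=0 .
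\end{equation}

\begin{definition}
The signal structure is balanced if $I_b=-I_a$, the interval $I_a$ is balanced, the two intervals into which its cutoff divides it are balanced, and so on indefinitely.
\end{definition}

\begin{theorem}\label{th:two}
Let $n=2$, with arbitrary discount factors.

(i) If $I_b\ne-I_a$, no equilibrium aggregates information.

(ii) Suppose an equilibrium aggregates information, and at least one player either uses a threshold strategy or has a discount factor of at most $(\sqrt5-1)/2$. Then the signal structure is balanced and play is myopic on path.

(iii) If the signal structure is balanced, myopic play is a perfect Bayesian equilibrium and aggregates information.
\end{theorem}

\begin{proof}
(i) By [A.1] the interiors of $I_a$ and $-I_b$ meet. If the intervals differ, an end of one lies in the interior of the other. The initial history is then a trap, and Proposition \ref{prop:trap2} applies.

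(ii) By (i) the initial history is a mirror history. Consider any on-path mirror history. By Observation \ref{obs:opt}, each player's lowest types play $-1$ and her highest types play $+1$. Let $\bar m_i$ be the highest point in the support of $i$'s minus group, and $\underline m_i$ the lowest point in the support of her plus group. Both are interior to her interval, and $\underline m_i\le\bar m_i$.

\textbf{Step 1.} \emph{$\bar m_a=-\underline m_b$ and $\underline m_a=-\bar m_b$.} Suppose $\underline m_b<-\bar m_a$. Then both of $b$'s groups have mass below $-\bar m_a$. At least one of them has mass in every interval $(-\bar m_a,-\bar m_a+\epsilon)$. Together with $a$'s minus group it forms a trap for $b$. If $\underline m_b>-\bar m_a$, then in the same way $b$'s plus group and one of $a$'s groups form a trap for $a$, with signs reversed. Proposition \ref{prop:trap2} excludes both cases. The second equality follows by exchanging the players.

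\textbf{Step 2.} \emph{$\underline m_a=\bar m_a$.} This follows from Step 1 if either player uses a threshold. Otherwise let $\delta=\delta_a$, say, satisfy $\delta^2\le1-\delta$. Suppose that $Y=(-\bar m_a,-\underline m_a)$ is nonempty.

Consider type $\bar m_a$. If $b$ plays $+1$, she learns that $S>0$. If $b$ plays $-1$, let $\mu$ be her smallest possible loss at the next date. It does not depend on her action today, and a constant action holds her loss to $\mu$ at every later date. Since $b$'s minus group lies below $-\underline m_a$, we have $\mu\le\int_Yw(\bar m_a,y)\,\nu_b(dy)$. As $-1$ is optimal for her, $P(\bar m_a)+\delta\mu\le N(\bar m_a)+\delta\mu/(1-\delta)$. Therefore
\[
\int_{-J}w(\bar m_a,y)\,\nu_b(dy)\le\frac{\delta^2}{1-\delta}\,\mu\le\int_Yw(\bar m_a,y)\,\nu_b(dy).
\]
The same argument for type $\underline m_a$ gives $\int_{-J}w(\underline m_a,y)\,\nu_b(dy)\ge\int_Yw(\underline m_a,y)\,\nu_b(dy)$. Subtracting, $w(\bar m_a,y)-w(\underline m_a,y)$ has a nonpositive integral over $(-J)\setminus Y$. But this function is positive and this set has positive measure.

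\textbf{Step 3.} The players thus use cutoffs $m$ and $-m$, and both actions are optimal for each cutoff type. Whatever she does, such a type learns $\sgn S$ from her opponent's current action. Her two current losses must then be equal, which is (\ref{eq:bal}). After agreement both players know $\sgn S$ and play it. After disagreement they are at a new mirror history. Induction proves (ii).

(iii) Let beliefs stay fixed after the first agreement, so that the agreed action is repeated whatever happens. At a mirror history consider a type $s>m$ of $a$. Playing $+1$ is better today. If $b$ plays $+1$, she learns that $S>0$ in either case. If $b$ plays $-1$, then having played $-1$ ends all learning, whereas having played $+1$ leaves every constant action available. So $+1$ is optimal. The other cases are symmetric.

For aggregation it suffices that the cutoffs are dense in $I_a$, since one of them then separates $s_a$ from $-s_b$ almost surely. If they were not dense, a nested sequence of the balanced intervals would decrease to a nondegenerate interval $J$. A subsequence of their cutoffs would converge to a finite end $m$ of $J$. By dominated convergence $\int_{-J}w(m,y)\,\nu_b(dy)=0$, which is impossible at an end of $J$.
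\end{proof}

Balance consists of infinitely many equations. In the two examples they force symmetry. The proof is in the Appendix.

\begin{proposition}\label{prop:rigid}
The normal model is balanced if and only if $\rho_a=\rho_b$. The two-state model is balanced if and only if the distribution of $s_a$ in state $-1$ equals that of $-s_b$ in state $+1$.
\end{proposition}

Thus any difference in precision, however small, prevents aggregation in every threshold equilibrium of the normal model. In the two-state model even identically distributed signals fail, unless they treat the two states alike.

\section{Three or More Players}

Adding players does not rescue myopic play. Take the two-state model with $n\ge3$ identically distributed signals that treat the states alike. Suppose all players but one start with $+1$. If the dissenter's signal is near zero, everyone plays $+1$ from date $1$ on. Yet $S<0$ if the other signals are nearer still to zero. Patient players can do better.

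\begin{theorem}\label{th:many}
Let $n\ge3$. Suppose each $\nu_i$ has a positive continuous density on $I_i=[l_i,l_i+L]$, and that $-\sum_il_i/L$ is an integer or half-integer in $[1,n-1]$. This condition on ranges holds in particular if all $I_i$ equal one bounded interval centered at zero.

Then there are $\bar\delta<1$ and $B_0,\gamma_0>0$ such that, whenever all $\delta_i\ge\bar\delta$, some perfect Bayesian equilibrium in threshold strategies aggregates information. In it, the probability that anyone takes an action other than $\sgn S$ at or after date $t$ is at most $B_0e^{-\gamma_0t}$.
\end{theorem}

Each player's payoff is therefore within $O(1-\delta_i)$ of her complete-information payoff. For a direct comparison with Theorem \ref{th:two}, take the two-state model with identically distributed signals that have a positive continuous density on $[-1,2]$. No equilibrium of two such players aggregates information. Three such players, if patient, have one that does.

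\begin{proof}
\textbf{Step 1.} \emph{The strategies.} Divide each $I_i$ into $2^k$ equal closed \emph{cells}. A \emph{cube} of level $k$ is a product of such cells, and has side $\lambda=2^{-k}L$. Its \emph{index} is
\[
c=-(\text{sum of the lower ends of its cells})/\lambda .
\]
For a set $U$ of players, the \emph{child} $C^U$ of a cube $C$ gives the players in $U$ the upper halves of their cells and the others the lower halves. Its index is $2c-|U|$, so indices are integers from level $1$ on. Call a cube \emph{live} if $1\le c\le n-1$. The cube of level $0$ is live. On a cube that is not live, $S$ has a constant sign almost everywhere.

Play starts with a \emph{report} at the cube of level $0$. In a report, each player plays $+1$ if her type is above the midpoint of her cell and $-1$ otherwise. The actions select a child. If the child is not live, everyone plays its sign forever. If it is live, the players \emph{pause} and then report again.

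During the pause at a cube $C$, each player takes a fixed action that does not depend on her type. It is $+1$ if $c=1$ and $-1$ if $c=n-1$. For $2\le c\le n-2$ it depends on a level $k_0\geq1$ to be chosen:
\begin{itemize}
\item At levels up to $k_0$, she repeats her last report.
\item Beyond level $k_0$, she plays $+1$ if $c<n/2$ and $-1$ if $c>n/2$. If $c=n/2$, player $i$ plays the opposite of the last report of player $i+1$ (modulo $n$).
\end{itemize}
The length of the pause is a real number $\tau(C)\ge0$, rounded up or down at random so as to preserve its mean. This is the only use of the public signal. A date at which anyone departs from her pause action does not count toward the pause.

At every history each player believes that the others' types lie in their reported cells, with the distribution given by Bayes' rule. A type outside her own reported cell follows an optimal plan given these beliefs. We must show that a type inside her cell wants to comply.

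\textbf{Step 2.} \emph{The pause lengths.} Fix player $i$ and the report at a live cube $C$ of side $\lambda$, and let $m$ be the midpoint of her cell. Consider two plans, both of which obey all pauses. Plan $\sigma^+$ reports $+1$ now and $-1$ ever after. Plan $\sigma^-$ does the reverse. Both keep $m$ in the reported cell, so type $m$ loses nothing once the cube is no longer live.

Call the $k$-th level after that of $C$ \emph{lag $k$}, and put $\lambda_k=2^{-k}\lambda$. Add up the discounted losses of type $s$ in the present report and in all pauses and reports through lag $k$. Let $\Delta^k(s)$ be this total under $\sigma^-$ minus the total under $\sigma^+$, and define
\[
\Delta_i(C)=\lim_k\Delta^k(m),\qquad\Gamma_i(C)=\lim_k\frac{d\Delta^k}{ds}(m).
\]
A given cell of $i$ at lag $k$ belongs to $O(2^{k(n-2)})$ live subcubes of $C$. Each gives the others' types mass $O(\lambda_k^{n-1})$, and $|w|=O(\lambda_k)$ on it. So for bounded $\tau$, and a type in that cell,
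\begin{equation}\label{eq:lag}
\text{lag $k$ contributes $O(4^{-k}\lambda^n)$ to losses and $O(2^{-k}\lambda^{n-1})$ to their derivatives.}
\end{equation}
The bound on derivatives holds for all types. Here and below, constants do not depend on the cube or on the discount factors.

\begin{claim}\label{cl:pause}
There are $k_0$, $\bar\tau$ and $\gamma>0$ with the following property. For all discount factors near enough to one, there are pause lengths in $[0,\bar\tau]$ such that $\Delta_i(C)=0$ and $\Gamma_i(C)\ge\gamma\lambda^{n-1}$ for every player $i$ and every live cube $C$.
\end{claim}

The Appendix proves the claim. Fix these lengths and write $\delta=\delta_i$. By (\ref{eq:lag}), a complying type in her cell loses at most $B\lambda^n$ from any point of the pause or report at $C$ onward, for some constant $B$. A type outside the cell but within $\eta\lambda$ of it can copy the nearest end. After enlarging $B$, she loses at most
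\begin{equation}\label{eq:near}
B\lambda^n\Big(1+\frac{\eta}{1-\delta}\Big).
\end{equation}
Call both kinds of types \emph{near} the cell. The number $\eta\le1/4$ is chosen below.

\textbf{Step 3.} \emph{Near types obey pauses.} Suppose the pause action is $+1$, so that $c\le n-2$. Then $P(s)\ge\kappa\lambda^n$ for every near type $s$ and some constant $\kappa>0$. A deviation loses $P(s)$ and leaves her problem unchanged. If it were optimal, her minimal loss would be $P(s)/(1-\delta)$. This exceeds (\ref{eq:near}) when $\eta$ and $1-\delta$ are small. The action $-1$ is treated symmetrically.

\textbf{Step 4.} \emph{We can fix $\eta$ so that, for each $\epsilon>0$ and $\delta$ near enough to one, near types with $|s-m|\ge\epsilon\lambda$ strictly prefer to report $\sgn(s-m)$.} Take $s>m$. Since $c\le n-1$, reporting $-1$ loses $P(s)\ge\kappa\lambda^n$ at once, after reducing $\kappa$ if necessary.

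Case 1: $c=1$, and $s$ is above the upper end of the cell or within $2^{-j}\lambda$ of it. If she is above it, playing $+1$ forever loses nothing. Otherwise a complying player reports $+1$ the next $j$ times, and the index stays at most $1$. She therefore plays $+1$ throughout these $O(j)$ dates, losing at most $N(s)=O(2^{-jn}\lambda^n)$ at each. By (\ref{eq:lag}) she loses $O(4^{-j}\lambda^n)$ afterwards. Fix $j\ge2$ so large that the total is below $\kappa\lambda^n$.

Case 2: all other cases. Now $s+\sum_{i'\ne i}s_{i'}$ ranges from at most $-2^{-j}\lambda$ to at least $\lambda/2$ over the others' cells. Let $k$ be the least integer with $n2^{-k}\le\min\{\epsilon,2^{-j}\}$. There is a product $D$ of the others' cells at lag $k$ whose midpoints sum to within $\lambda_k/2$ of $-s$. Since $n\ge3$, the sum with $s$ reaches both $\lambda_k/2$ and $-\lambda_k/2$ on $D$. The sum with $m$ is negative throughout $D$.

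If she reports $-1$, her reported cell stays below $m$. So when the others' types lie in $D$, reports end by lag $k$ whatever she does, and she never distinguishes the points of $D$. Her loss is then at least $\kappa(\epsilon)\lambda^n/(1-\delta)$ for some $\kappa(\epsilon)>0$. For $\delta$ near one this exceeds $B\lambda^n$, which settles types in the cell. Types outside the cell have $s-m\ge\lambda/2$. For them we compare with (\ref{eq:near}), having chosen $\eta<\kappa(1/2)/B$.

\textbf{Step 5.} \emph{Types close to the midpoint report truthfully.} Let $s=m+d$ with $0<d<\epsilon\lambda$ and $\epsilon\le\eta/2$. Let $k$ be the largest lag with $d\le\eta\lambda_k$. Then $4^{-k}\lambda^n=O(\lambda^{n-2}d^2)$.

If she reports $-1$, Steps 3 and 4 show that her optimal play follows $\sigma^-$ through lag $k$, since she remains near her reported cell. Her other losses are nonnegative. If she complies, she follows $\sigma^+$ through lag $k$ and loses $O(4^{-k}\lambda^n)$ afterwards. Misreporting thus raises her loss by at least $\Delta^k(s)-O(\lambda^{n-2}d^2)$.

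Since $\Delta_i(C)=0$, (\ref{eq:lag}) gives $\Delta^k(m)=O(\lambda^{n-2}d^2)$. Next, the derivative of $\Delta^k$ on $[m,s]$ differs from $\Gamma_i(C)$ by $o(1)\lambda^{n-1}$ as $\epsilon\to0$, uniformly in $C$ and $\delta$. To see this, note that $k\to\infty$ and that distant lags are negligible by (\ref{eq:lag}). Each remaining term is a bounded multiple of an integral of $\partial_iw$ over a region where $S$ has a given sign. The integrand is uniformly continuous, and the region changes by measure $O(\lambda^{n-2}d)$.

So for small $\epsilon$, misreporting raises her loss by at least
\[
\tfrac12\gamma\lambda^{n-1}d-O(\lambda^{n-2}d^2)>0 .
\]
The case $s<m$ is symmetric. Type $m$ optimally continues with $\sigma^+$ or $\sigma^-$ by Steps 3 and 4, so she is indifferent.

The constants are chosen in the order $j,\eta,\epsilon,\bar\delta$. A type in her cell then always finds the prescribed action optimal, and she stays in her cell by taking it. Since losses are bounded and discounted, compliance is an optimal plan at every history. Finally, each level takes at most $\bar\tau+2$ dates, and the cube of level $k$ containing the true types is live with probability $O(2^{-k})$.
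\end{proof}

\subsection*{An Example of the Pauses} Ignore discounting and take three players. After rescaling a cube of index $1$, let their types be independent and uniform on $[0,1]$, and let the state be $s_1+s_2+s_3-1$. Two or more reports of $+1$ settle the matter. A lone report of $+1$ leads to a smaller copy of the same problem. Three reports of $-1$ lead to a smaller copy of its mirror image.

Type $1/2$ has $P=25/48$ and $N=1/48$, so myopically she prefers $+1$ by a margin of $1/2$. But if both others report $-1$, she is still uncertain whatever she reported. Each date of delay in that event adds $1/48$ to her expected loss. Let the players pause for $24$ dates after a lone $+1$ and not at all after three reports of $-1$, and let them do the reverse at index $2$. Her later losses are the same after either report, by symmetry, so she is indifferent. With two players there is no event in which the cutoff type remains uncertain, and delay cannot affect her.

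\medskip
The protocol avoids traps because its cells are bounded and aligned. With unbounded signals, thresholds cannot avoid them.

\begin{theorem}\label{th:unb}
Let $n\ge3$ and $I_i=\R$ for all $i$, as in the normal model. At any discount factors, no threshold equilibrium aggregates information.
\end{theorem}

\begin{proof}
Suppose one does. By Proposition \ref{prop:trapn} it never reaches a trap. By Observation \ref{obs:opt} all cutoffs at date $0$ are finite. Consider the history in which only player $i$ starts with $+1$. At some on-path continuation at which $S$ can still take both signs, $i$ must split her half-line. Otherwise a positive mass of profiles with $S<0$ would generate the same play as when $s_i$ is raised to make $S>0$.

Take a first such history, with interval ends $l_j<u_j$ and $i$'s cutoff $m_i>l_i$. Here $u_i=\infty$, while $l_i$ and all other $u_j$ are finite. Let $Z=\{j:l_j=-\infty\}$. As this history is not a trap for $i$ with either sign, $Z$ is nonempty and $l_i+\sum_{j\ne i}u_j\ge0$.

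Let $i$ play $-1$ and the others act as their highest types do. The upper ends then have a finite positive sum. This would be a trap for any player whose interval is still unbounded below. So each $j\in Z$ uses an interior cutoff $l_j'$ at this date. For the other $j\ne i$ put $l'_j=l_j$.

Next let $i$ and the players in $Z$ play $+1$, and the rest act as their lowest types do. For this not to be a trap for $i$, we need $m_i+\sum_{j\ne i}l_j'\ge0$.

Finally let $i$ and one player $k\in Z$ play $-1$, and the rest act as their highest types do. The upper ends sum to $m_i+l_k'+\sum_{j\ne i,k}u_j$. This is positive, because there is a third player and $u_j>l_j'$. Since $k$'s interval is unbounded below, this is a trap for $k$, a contradiction.
\end{proof}

\section{Conclusions}

Whether patience can substitute for symmetry depends on the size of the group. Two players who use thresholds aggregate information only when myopic players would have done so. Three or more patient players with bounded and aligned signal ranges can aggregate it exactly, for any positive continuous densities, by using delay to price their reports. For the normal model our results give a complete answer within threshold strategies: an aggregating equilibrium exists if and only if there are exactly two players and their precisions are equal.

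Several cases are not settled here. Theorem \ref{th:two} does not decide whether two players with $I_b=-I_a$, both with discount factors above $(\sqrt5-1)/2$, can overcome imbalance when neither uses thresholds. Theorem \ref{th:unb} likewise leaves non-threshold strategies open. Theorem \ref{th:many} concerns one equilibrium, uses public randomization, and does not cover arbitrary bounded ranges.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Arieli, I., and M. Mueller-Frank. 2017. ``Inferring Beliefs from Actions.'' \emph{Games and Economic Behavior} 102.
\item Aumann, R. J. 1976. ``Agreeing to Disagree.'' \emph{Annals of Statistics} 4.
\item Gale, D., and S. Kariv. 2003. ``Bayesian Learning in Social Networks.'' \emph{Games and Economic Behavior} 45.
\item Geanakoplos, J., and H. Polemarchakis. 1982. ``We Can't Disagree Forever.'' \emph{Journal of Economic Theory} 28.
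\item Huang, W., P. Strack, and O. Tamuz. 2024. ``Learning in Repeated Interactions on Networks.'' \emph{Econometrica} 92.
\item Liu, S. L. 2026. ``Faster than Autarky.'' arXiv:2612.00118.
\item Migrow, D. 2022. ``Strategic Observational Learning.'' arXiv:2212.09889.
\item Mossel, E., M. Mueller-Frank, A. Sly, and O. Tamuz. 2020. ``Social Learning Equilibria.'' \emph{Econometrica} 88.
\item Mossel, E., A. Sly, and O. Tamuz. 2011. ``From Agreement to Asymptotic Learning.'' arXiv:1105.4765.
\item Mossel, E., A. Sly, and O. Tamuz. 2015. ``Strategic Learning and the Topology of Social Networks.'' \emph{Econometrica} 83.
\item Ostrovsky, M. 2012. ``Information Aggregation in Dynamic Markets with Strategic Traders.'' \emph{Econometrica} 80.
\item Rosenberg, D., E. Solan, and N. Vieille. 2009. ``Informational Externalities and Emergence of Consensus.'' \emph{Games and Economic Behavior} 66.
\item Rosenberg, D., E. Solan, and N. Vieille. 2013. ``Strategic Information Exchange.'' \emph{Games and Economic Behavior} 82.
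\item Rospuskova, O. 2026. ``Learning Faster by Watching Others.'' arXiv:2612.04712.
\item Vaishampayan, V. A. 2019. ``Classification in a Large Network.'' arXiv:1902.05531.
\end{list}}

\section*{Appendix}

\noindent\textit{The two examples}

In the normal model let $\rho$ be the sum of the prior precision and all the $\rho_i$. Let $\nu_i=N(0,\rho_i)$, the distribution of $s_i$ when $x=0$. Given $x$, the density of $s_i$ with respect to $\nu_i$ is $\exp(xs_i-\rho_ix^2/2)$. So $p$ is proportional to $\exp(S^2/2\rho)$, and $w$ is proportional to $W(S)=S\exp(S^2/2\rho)$. The integrability in [A.2] holds because $\sum_{j\ne i}\rho_j<\rho$.

In the two-state model let $\nu_i$ be the geometric mean of the two conditional distributions of $s_i$. These distributions are then $e^{\pm s}\nu_i(ds)$. Hence $p=\cosh S$ and $w=\sinh S$, and [A.2] follows. In both models $S$ takes both signs because $\E x=0$.

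\medskip
\noindent\textbf{Proof of Proposition \ref{prop:rigid}}. In both models $w$ is an odd function of $S$, and the stated condition says that $\nu_b$ is the reflection of $\nu_a$. Under that condition the two equations in (\ref{eq:bal}) coincide. It remains to prove necessity.

In the normal model the first cutoff is $0$. Balance of $J=[0,\infty)$ requires one number $m$ to solve
\[
\int_0^\infty W(m-y)\,e^{-y^2/2\rho_i}\,dy=0\qquad\text{for }i=a,b .
\]
Raising $\rho_i$ shifts the weight strictly upward in the likelihood-ratio order, and $W$ is strictly increasing. So the solution is strictly increasing in $\rho_i$, and $\rho_a=\rho_b$.

In the two-state model let $\mu$ be the distribution of $s_a$ in state $-1$, and $\mu'$ that of $-s_b$ in state $+1$. Equations (\ref{eq:bal}) say that the mean of $e^{2y}$ conditional on $J$ equals $e^{2m}$ under both $\mu$ and $\mu'$. This mean is a weighted average of the two distinct conditional means on the parts of $J$, on which $\mu$ and $\mu'$ also agree. So the weights agree. By induction $\mu$ and $\mu'$ agree on every interval generated. The cutoffs are dense, as shown in the proof of Theorem \ref{th:two}, so $\mu=\mu'$. \qed

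\medskip
\noindent\textbf{Proof of Claim \ref{cl:pause}}. Let $f_j$ be the density of $\nu_j$, and let $g_i(C)$ be the value of $\partial_iw\prod_{j\ne i}f_j$ at the center of $C$. These numbers are bounded above and away from zero. Divide $\Delta_i(C)$ by $g_i(C)\lambda^n$ and $\Gamma_i(C)$ by $g_i(C)\lambda^{n-1}$, keeping the same names. Until Step 5 we set all discount factors equal to one. By (\ref{eq:lag}),
\[
\Delta=A\tau+b,\qquad\Gamma=A'\tau+b',
\]
where $A$ and $A'$ are bounded linear operators in the supremum norm. The bounded vectors $b$ and $b'$ come from the reports and do not depend on $k_0$. The rows for a cube involve only the pauses at its strict descendants.

Steps 1--3 concern the rows at levels $k_0$ and beyond, which involve only the second pause rule. Let $\bar A$ and $\bar A'$ be the operators obtained for these rows when $w=S$ and all $f_j=1$.

Fix $C$ and $i$. Describe the others' cells at lag $k$ by the integer $r_k$ for which $m$ and their lower ends sum to $-r_k\lambda_k$. The cube reached has index $r_k$ under $\sigma^+$ and $r_k+1$ under $\sigma^-$. When the others' types are uniform,
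\[
r_1=2c-1-X_1,\qquad r_{k+1}=2r_k-X_{k+1},
\]
where the $X_k$ are independent and binomial with parameters $(n-1,1/2)$.

\textbf{Step 1.} \emph{$\bar A\mathbf 1=0$, and $\bar A'\mathbf 1\ge\kappa_0$ for some $\kappa_0>0$ depending only on $n$.} Assign the action $+1$ to indices $c\le0$ and $-1$ to indices $c\ge n$. These add nothing to type $m$'s loss or to its derivative. Where the two plans have different pause actions, $\sigma^+$ plays $+1$ and $\sigma^-$ plays $-1$. Before normalization, such a product of the others' cells adds $\lambda_k^n\big(\frac{n-1}2-r_k\big)$ to $\Delta$ and $\lambda_k^{n-1}$ to $\Gamma$.

For odd $n$ the actions differ exactly when $r_k=(n-1)/2$, which adds zero to $\Delta$. For even $n$ they differ in two cases: $r_k=n/2$ and player $i+1$ last reported $-1$; or $r_k=n/2-1$ and she last reported $+1$. Switching her last report pairs these cases, and their terms in $\Delta$ cancel.

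All terms in $\Gamma$ are nonnegative, so it suffices to find one at a bounded lag. We have $r_k=2^k(c-\frac12)-\sum_{j\ne i}e_j$, where $e_j\in\{0,\dots,2^k-1\}$ numbers $j$'s cell. Since $1\le c\le n-1$, once $2^{k-1}\ge n$ we can choose the $e_j$ so that $r_k=\lfloor n/2\rfloor$ and $e_{i+1}$ is even.

\textbf{Step 2.} \emph{$\bar A$ has a right inverse $\bar G$ whose norm is bounded in terms of $n$ alone.} Put
\[
\phi(c)=\min\{2c-1,\,2n-1-2c\},\qquad\theta(c)=1+\frac{n-2}{\phi(c)} .
\]
Let $e(C)\in\R^n$ be a desired change in the rows of a cube with $c\le n/2$. We change the pauses at its children of index $1$, which are those with $|U|=\phi(c)$. A pause at such a child costs nothing to a type at the upper end of her cell there. It costs every player's lower end the same amount. Let $y_U\lambda^n$ be the change in this amount.

As $1\le\phi(c)\le n-1$, the indicator vectors of these sets $U$ span $\R^n$. So we can choose $y$ linearly in $e(C)$ with $-\sum_{U\ni i}y_U=e_i(C)$ for all $i$, which is the desired change. There is no effect on the upper end of $i$'s cell in $C$. The loss of its lower end changes by $\lambda^n$ times
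\[
\sum_{U\not\ni i}y_U=e_i(C)-\frac1{\phi(c)}\sum_je_j(C),
\]
whose absolute value is at most $\theta(c)\max_j|e_j(C)|$. For $c>n/2$ we use the children of index $n-1$, and the roles of the two ends are exchanged.

Doing this at every cube defines a bounded operator $G_0$ with $\bar AG_0=\mathrm{Id}+T$, where $T$ collects the effects on ancestors. A descendant of index $c'\le n/2$ affects type $m$ only under $\sigma^+$, when $r_k=c'$. One of index $c'>n/2$ affects her only under $\sigma^-$, when $r_k=c'-1$. Call this value $r(c')$. It lies in $[1,n-2]$.

Let $E_c$ be the supremum of $|e_j(C)|$ over players and cubes of index $c$, and use the equivalent norm $\|e\|_*=\sum_c\theta(c)E_c$. At lag $k$ there are $2^{k(n-1)}$ products of the others' cells, and losses scale by $2^{-kn}$. Hence
\[
\|Te\|_*\le\sum_{c'}\theta(c')E_{c'}\sum_{k\ge1}2^{-k}\pi_k(r(c')),
\qquad\pi_k(r):=\sum_{c=1}^{n-1}\theta(c)\Pr(r_k=r\mid c).
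\]
Let $\pi_k^*$ be the maximum of $\pi_k$ on $[1,n-2]$. If $r_{k+1}$ lies in this range, so does $r_k$. Moreover $\sum_r\Pr(X_{k+1}=2r-r')\le1/2$ for each $r'$, since only one parity of $X_{k+1}$ appears. So $\pi^*_{k+1}\le\pi_k^*/2$.

To bound $\pi_1(r)$, write $X_1$ as a fair coin plus a binomial $X$ with parameters $(n-2,1/2)$. The equation $2c-1=r+X_1$ can hold for only one value of the coin, and then $\phi(c)\ge\min\{r+X,\,2n-3-r-X\}$. Thus
\[
\pi_1(r)\le\frac12+\frac{n-2}2\,\E\,\frac1{\min\{r+X,\;2n-3-r-X\}} .
\]
The expectation is convex in $r$ and unchanged by $r\mapsto n-1-r$, so it is largest at $r=1$. There the minimum is $1+X$ unless $X=n-2$, and the expectation equals
\[
\frac{2^{n-1}-1}{(n-1)2^{n-2}}+\frac1{2^{n-2}}\Big(\frac1{n-2}-\frac1{n-1}\Big)\le\frac2{n-1}.
\]
It follows that $\pi_1^*\le\frac32-\frac1{n-1}$, and
\[
\|T\|_*\le\pi_1^*\sum_{k\ge1}2^{-k}2^{-(k-1)}=\tfrac23\,\pi_1^*\le1-\frac2{3(n-1)}<1 .
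\]
Take $\bar G=G_0(\mathrm{Id}+T)^{-1}$.

\textbf{Step 3.} \emph{Small cubes.} The function $w$ is $C^1$ and vanishes where $S=0$, and $|S|\le n\lambda$ on a live cube. So on a live cube both $(w/S)\prod_{j\ne i}f_j$ and $\partial_iw\prod_{j\ne i}f_j$ equal $g_i(C)(1+o(1))$, uniformly as the level grows. By (\ref{eq:lag}), for any $\zeta>0$ we can choose $k_0$ so that $\|A-\bar A\|\le\zeta$ and $\|A'-\bar A'\|\le\zeta$.

For small $\zeta$, the operator $G=\bar G(A\bar G)^{-1}$ is a right inverse of $A$ with $\|G\|\le2\|\bar G\|$. Put
\[
\tau^0=K\mathbf 1-G(KA\mathbf 1+b).
\]
Then $\Delta=0$ and $\|\tau^0-K\mathbf 1\|\le2\|\bar G\|(K\zeta+\|b\|)$. Fix $\zeta$ small and then $K$ large. By Step 1, $\tau^0\ge1$ and $\Gamma\ge1$.

\textbf{Step 4.} \emph{Large cubes.} We extend $\tau^0$ and $G$ backward through the finitely many remaining levels. Let $C$ be live with level below $k_0$, and suppose all pauses beyond its children are fixed. Let $v_U\in\R^n$ be the effect on $\Delta(C)$ of one date of pause at the live child $C^U$, whose index is $c'$. Under the first pause rule:
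\begin{itemize}
\item For $i\in U$, the entry $v_{U,i}$ is negative, except that it is zero if $c'=n-1$.
\item For $i\notin U$, the entry $v_{U,i}$ is positive, except that it is zero if $c'=1$.
\end{itemize}
The effect on $\Gamma_i(C)$ is positive when $v_{U,i}\ne0$, and zero otherwise.

The nonnegative combinations of the $v_U$ fill $\R^n$. By separation, it suffices to find for each $\xi\ne0$ some $U$ with $\xi\cdot v_U>0$. By symmetry suppose that $Q=\{i:\xi_i<0\}$ is nonempty, and let $Z=\{i:\xi_i\le0\}$. There are three cases.
\begin{itemize}
\item If $|Q|\ge2c-1$, take $U\subset Q$ of size $2c-1$. Then $c'=1$.
\item If $|Q|<2c-1$ and $|Z|\ge2c-n+2$, take $Q\subset U\subset Z$ of size $\min\{|Z|,2c-1\}$. Then $1\le c'\le n-2$.
\item If $|Z|\le2c-n+1$, take $U\supset Z$ of size $2c-n+1<n$. Then $c'=n-1$.
\end{itemize}
In each case every term of $\xi\cdot v_U$ is nonnegative, and since $n\ge3$ at least one is positive.

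In particular $-\sum_Uv_U$ is a nonnegative combination, so some combination with strictly positive weights vanishes. Choose the children's pauses so that $\Delta(C)=0$, and add a large multiple of these weights. This makes each of those pauses and each $\Gamma_i(C)$ at least $1$. Since the $v_U$ span $\R^n$, the right inverse $G$ also extends to the rows of $C$.

We now have a bounded $\tau^0\ge1$ with $\Delta=0$ and $\Gamma\ge1$ in all rows, and a bounded right inverse $G$ of $A$. By construction each coordinate of $Ge$ is a linear combination of the coordinates of $e$ with absolutely summable coefficients. So $G$ is continuous on bounded sets in the product topology.

\textbf{Step 5.} \emph{Discounting.} Choose $\zeta'>0$ so small that $\tau=\tau^0+Ge$ satisfies $\tau\ge0$ and $A'\tau+b'\ge1/2$ whenever $\|e\|\le\zeta'$. Let $\bar\tau$ bound these $\tau$. With discounting,
\[
\Delta=A\tau+b+R(\tau),\qquad\Gamma=A'\tau+b'+R'(\tau)
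\]
for remainders $R$ and $R'$. Lag $k$ is over within $(k+1)(\bar\tau+2)$ dates. So by (\ref{eq:lag}) both remainders tend to zero, uniformly over rows and over these $\tau$, as $\min_i\delta_i\to1$. Expected discount factors are continuous in the mean lengths of the pauses, so $R$ is continuous in the product topology.

For discount factors near one, $e\mapsto-R(\tau^0+Ge)$ therefore maps $\{e:\|e\|\le\zeta'\}$ continuously into itself. This set is convex and compact in the product topology. The Schauder--Tychonoff theorem gives a fixed point, at which $\Delta=e+R(\tau)=0$ and $\Gamma\ge1/4$. Undoing the normalization proves the claim. \qed

\end{document}
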